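# Optimal Sparsity for Column Subset Selection under Bounded Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiotis and Yasuda showed that column subset selection admits a sparsity bound independent of the accuracy. Their algorithm comes arbitrarily close to the error of the best $k$ columns using $k(\kappa^2+1)$ columns, where $\kappa$ is a restricted condition number. Let $c$ be the spectral norm of the input divided by its smallest sparse singular value. Then $\kappa\le c^2$, and their bound can be as large as $c^4k$.

We show that the optimal bound in terms of $c$ is $(1/4+o(1))ck$. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm matches the best $k$ columns with $\rho k$ columns for any $\rho<(1+c)^2/4c$. We give a deterministic algorithm that matches them with $ck/4+O(c^{2/3}k)$ columns, and we determine the whole tradeoff between sparsity and approximation as $c\to\infty$. Assuming only $\mathsf P\ne\mathsf{NP}$, we prove an $\Omega(ck)$ lower bound, even when $c$ is the ordinary condition number.

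As an application, we show that Group Orthogonal Matching Pursuit and the Group Sequential LASSO need between $ck$ and $\lceil 2ck\rceil$ iterations in the worst case. They have the optimal order, but not the optimal constant.

## 1 Introduction

In *column subset selection* (CSS), we summarize a matrix $X\in\mathbb R^{n\times d}$ by a few of its columns. Let $X_S$ consist of the columns indexed by $S\subseteq[d]$, let $P_S$ be the orthogonal projection onto their span, and define
$$
f(S):=\|P_SX\|_F^2=\|X\|_F^2-\min_V\|X-X_SV\|_F^2,\qquad F_k:=\max_{|S|\le k}f(S).
$$
We study the following problem: given $X$ and $k\le d$, efficiently find a set $S$ with
$$
|S|\le\rho k\qquad\text{and}\qquad f(S)\ge\gamma F_k. \tag{1}
$$
Here $\rho\ge1$ and $\gamma\in(0,1]$. The case $\gamma=1$ asks for a reconstruction error no larger than that of the best $k$ columns.

The achievable pairs $(\rho,\gamma)$ depend on conditioning. We call a nonzero matrix $X$ **$(c,t)$-conditioned** if
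$$
\|X\|_2\|y\|_2\le c\,\|Xy\|_2\qquad\text{for every $y$ with at most $t$ nonzero entries.}
$$
A matrix of full column rank with $\operatorname{cond}(X)=\sigma_{\max}/\sigma_{\min}\le c$ is $(c,t)$-conditioned for every $t$. The definition also allows wide and rank-deficient matrices.

### 1.1 Related work: prior guarantees for column subset selection

Without assumptions on $X$, one can come within a factor $1+\varepsilon$ of the best rank-$k$ error with $O(k/\varepsilon)$ columns [BDM14, GS12]. For well-conditioned inputs, greedy selection has guarantees with $O(\alpha k/\varepsilon)$ columns [ABF+16], or with $O(\alpha k)$ times a logarithm of the accuracy [BLS15]. In these results $\alpha$ is an inverse sparse eigenvalue of the column-normalized Gram matrix, and it can be of order $c^2$. The curvature bound of [SVW17] is also quadratic in $\operatorname{cond}(X)$.

Axiotis and Yasuda [AY23] treat CSS as group-sparse minimization of $V\mapsto\|X-XV\|_F^2$, with the rows of $V$ as groups. They obtain any additive error with $k(\kappa^2+1)$ columns, where $\kappa$ is the ratio of restricted smoothness to restricted strong convexity. One has $\kappa\le c^2$, and equality can hold.

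For sparse least squares with an arbitrary response, $O(\kappa k)$ features suffice [AS21]. Lin, Mirrokni and Woodruff [LMW26] show that the exponent of $\kappa$ is optimal under a randomized form of the Small-Set Expansion Hypothesis. Their instances require $c^{2-o(1)}k$ features, so an analysis of CSS as a generic regression problem cannot do better. In CSS, however, the features are also the responses.

**Question 1.** *How many columns does an efficient algorithm need in order to match the best $k$ columns? How close to this number are the algorithms of [AY23]?*

### 1.2 Our results

Our first result is a lower bound under the Small-Set Expansion Hypothesis (SSEH, stated in Section 2.2).

**Theorem 1.1 (Lower bound).** *Assume SSEH. Fix $c>1$, $C\ge1$, $\gamma\in(0,1]$ and*
$$
1\le\rho<\gamma\cdot\frac{(1+c)^2}{4c}.
$$
*Then solving (1) on $(c,Ck)$-conditioned matrices is NP-hard.*

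*Proof.* See Section 3. ∎

This bound is only linear in $c$. We show that it is nevertheless tight, including its leading constant. The algorithm uses the parameters
$$
\varepsilon:=c^{-1/3},\qquad \Lambda:=\frac c4+5c^{2/3}+2,\qquad \eta:=\frac{\varepsilon}{(1+\varepsilon)\gamma\Lambda k},
$$
$$
N_0:=\lceil\eta^{-1}\ln\varepsilon^{-2}\rceil,\qquad N:=N_0+\lceil N_0/\varepsilon\rceil .
$$
If $\gamma<\varepsilon$, we first raise $\gamma$ to $\varepsilon$.

> **Algorithm 1: Greedy selection with decaying weights.**
>
> 1. Initialize $u_0\gets0\in\mathbb R^d$.
> 2. For $r=1,\dots,N$:
>    - Let $w_r\gets u_{r-1}/(1+\eta)$ and $R\gets X^\top(I+X\operatorname{diag}(w_r)X^\top)^{-1}X$.
>    - Choose $i$ maximizing $(R^2)_{ii}/R_{ii}$, and let $u_r\gets w_r+(\varepsilon/R_{ii})e_i$.
> 3. Among $w_{N_0+1},\dots,w_N$, take the vector of least effective dimension (Section 2.3). Round it to a set $T$ by Lemma 4.3.
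> 4. Extend $T$ by $\lceil6c^{2/3}k\rceil$ iterations of Group OMP (Section 2.1), and return the result.

**Theorem 1.2 (Matching upper bound).** *Let $c$ exceed a sufficiently large absolute constant, let $X$ be $(c,c^2k)$-conditioned, and let $\gamma\in(0,1]$. Algorithm 1 runs in deterministic time polynomial in $c$ and the input size, and solves (1) with*
$$
\rho=\frac{\gamma c}{4}+O(c^{2/3}).
$$

*Proof.* See Section 4. ∎

For $\gamma=1$ there is no additive error. Together with an analysis of ordinary greedy selection for small budgets, the two theorems give the entire tradeoff.

**Corollary 1.3.** *Assume SSEH and $\mathsf P\ne\mathsf{NP}$. On $(c,c^2k)$-conditioned matrices, the best factor achievable in polynomial time in (1) is*
$$
\gamma=(1+o(1))\min\{1,4\rho/c\}
$$
*as $c\to\infty$, uniformly in $\rho\ge1$.*

The order of the lower bound requires neither SSEH nor rank deficiency.

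**Theorem 1.4 (NP-hardness).** *There is an absolute constant $a_0>0$ such that, for all fixed $c$, $\gamma\in(0,1]$ and $1\le\rho\le a_0\gamma c$, solving (1) is NP-hard on matrices of full column rank with $\operatorname{cond}(X)\le c$.*

*Proof.* See Appendix B. ∎

The parameter $c$ involves the full spectral norm, so bounds in terms of $\kappa$ can be stronger on particular matrices. On the other hand, the hard instances of Theorem 1.1 have $\kappa\le c$. Under SSEH, the bound of [AY23] therefore cannot be reduced to $\kappa k/4$ in its own parameter.

#### 1.2.1 Techniques

Scale $X$ so that $\|X\|_2=c$. A set of columns is worth much more than its individual members when some combinations of them nearly cancel. Each such combination can expose a direction worth $c^2$. The directions that do not cancel must be long enough to hide this value from any single column. Since $X$ is also the target, those long directions have value themselves. Balancing the two effects puts half of the dimensions on each side, and gives the constant $1/4$.

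For the lower bound, we attach a block of columns to each vertex of a graph and one cancelling combination to each edge. A non-expanding set of vertices has one such combination for every two of its columns. We mix each block by a flat orthogonal transform, so that an algorithm gains nothing by selecting only part of a block.

For the upper bound, we prove that the same balance holds at every fractional weighting of the columns (Lemma 4.1). The gain from one greedy increment then pays for shrinking all the weights, while a log-determinant potential controls the effective dimension.

Several ingredients of the algorithm are classical. The greedy score is standard [ABF+16, FL24], add-and-shrink updates come from experimental design [Wyn70], and the log-determinant is a familiar surrogate for rank [FHB03]. Our rounding is determinantal sampling [NST19, DKM20], derandomized as in [DR10].

#### 1.2.2 Applications to the Group Sequential LASSO

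When $X$ has full column rank, [AY23] shows that the Group Sequential LASSO and Group Sequential Attention follow the selection rule of Group OMP. The next result therefore applies to these algorithms in that case.

**Theorem 1.5.** *If $X$ is $(c,k+\lceil2ck\rceil)$-conditioned, Group OMP reaches $f(S)\ge F_k$ within $\lceil2ck\rceil$ iterations. Conversely, for all $1\le\rho<c$ and all $k,t$, there is a $(c,t)$-conditioned matrix of full column rank on which it needs more than $\rho k$ iterations.*

*Proof.* See Appendix A. ∎

### 1.3 Related work: hardness of subset selection

Çivril [Civ14] ruled out an approximation scheme for CSS under the Unique Games Conjecture, and Shitov [Shi21] proved that the exact problem is NP-complete. Neither result quantifies the extra columns needed at a given condition number. Besides [LMW26], small-set expansion has been used to show hardness of certifying restricted isometry [NW14]. The proof of Theorem 1.4 combines a long-code test in the style of [KKMO07] with real Tanner codes in the style of [GLW08].

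### 1.4 Open directions

For the ordinary condition number, Theorem 1.2 and Remark 3.4 place the optimal constant between $1/8$ and $1/4$ under SSEH. We do not determine it. We also leave open whether Theorem 1.1 holds without SSEH, and the exact constant for Group OMP.

Finally, [AY23] treats general losses $l(X-XV)$. These include sparse least squares, so the barrier of [LMW26] applies to that class. It would be interesting to identify the losses for which a linear dependence on $c$ is possible.

## 2 Preliminaries

We write $x_i$ for the columns of $X$, $G:=X^\top X$ for the Gram matrix, and $A_{SS}$ for a principal submatrix of $A$. Vectors indexed by $S$ are padded with zeros when needed.

### 2.1 The objective and Group OMP

If $X_S$ has independent columns, then
$$
f(S)=\operatorname{tr}\big(G_{SS}^{-1}(G^2)_{SS}\big). \tag{2}
$$
More generally, let $E:=X^\top(I-P_T)X$. If $S$ is disjoint from $T$ and $X_{T\cup S}$ has independent columns, then applying (2) to $(I-P_T)X$ gives
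$$
f(T\cup S)-f(T)=\operatorname{tr}\big(E_{SS}^{-1}(E^2)_{SS}\big). \tag{3}
$$
The function $f$ is monotone, and one column changes it by at most $\|X\|_2^2$. In particular, $F_k\le k\|X\|_2^2$.

At the best $V$ supported on the rows $T$, the gradient of $\|X-XV\|_F^2$ is $-2E$. Thus an iteration of **Group OMP** adds an index $i\notin T$ whose row of $E$ has the largest norm. It stops if no columns remain.

### 2.2 Small-set expansion

A weighted regular graph on $[\nu]$ is a symmetric nonnegative rational matrix $A$ with all row sums equal to $1$. Write $A(T,T'):=\sum_{u\in T,v\in T'}A_{uv}$.

**Hypothesis 2.1 (SSEH [RS10, RST12]).** For every $\zeta>0$ there is a $\delta>0$ such that, with $m=\delta\nu$, it is NP-hard to distinguish the following cases.

- **Yes:** some set $T$ of size $m$ has $A(T,T)\ge(1-\zeta)m$.
- **No:** every set $T$ of size $m$ has $A(T,T)\le\zeta m$.

We also use the Rudin–Shapiro signs.

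**Theorem 2.2 ([Rud59]).** *There is an efficiently computable sequence $\omega_1,\omega_2,\ldots\in\{\pm1\}$ such that $\big|\sum_{j=1}^p\omega_je^{\mathrm ij\theta}\big|\le5\sqrt p$ for all $p$ and all real $\theta$.*

### 2.3 Weighted selections

For $w\in\mathbb R_{\ge0}^d$, let $W:=\operatorname{diag}(w)$, $M:=(I+XWX^\top)^{-1}$ and $R:=X^\top MX$. We view $I-M$ as a fractional version of a projection $P_T$, and define
$$
\Psi(w):=\operatorname{tr}\big(X^\top(I-M)X\big),\qquad \Xi(w):=\|(I-M)X\|_F^2,
$$
$$
s(w):=\operatorname{tr}(I-M),\qquad \tau(w):=\max_i\frac{(R^2)_{ii}}{R_{ii}}.
$$
We call $s(w)$ the *effective dimension*. Since $M\succ0$, we have $R_{ii}>0$ for every nonzero column.

## 3 A Lower Bound from Small-Set Expansion

This section proves Theorem 1.1. We may assume $C\ge\rho$. Fix $\chi\in(1,c)$ such that
$$
\rho\cdot\frac{2\chi}{\chi+1}<\gamma\cdot\frac{\chi+1}{2}. \tag{4}
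$$
The constant $\zeta$ will be chosen last. Let $A$ be an instance of Hypothesis 2.1, with $\nu$ sufficiently large. Set $D:=\nu^2$ and $k:=mD$.

### 3.1 The construction

Form a multigraph with $\lfloor DA_{uv}\rfloor$ parallel edges between distinct vertices $u,v$, and $\lfloor DA_{vv}/2\rfloor$ loops at $v$. Each vertex has at most $D$ edge ends. Give these ends distinct *frequencies* in $[D]$, in such a way that the $j$-th edge of each bundle of parallel edges or loops receives frequencies $j_0+j$ and $j_1+j$. The offsets $j_0,j_1$ depend only on the bundle.

The *main* coordinates are $[\nu]\times[D]$. On the block $\{v\}\times[D]$ we use the orthonormal Hartley basis. Its vector of frequency $j$ has entries $D^{-1/2}\operatorname{cas}(2\pi ij/D)$ for $i\in[D]$, where $\operatorname{cas}=\cos+\sin$.

Let $h_e,h'_e$ be the basis vectors at the two ends of an edge $e$. If $e$ is the $j$-th edge of its bundle, put $\omega_e:=\omega_j$. Define
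$$
a_e:=\frac{h_e+\omega_eh'_e}{\sqrt2},\qquad \Pi:=\sum_ea_ea_e^\top,\qquad J:=\sum_e\omega_e\big(h_eh_e'^\top+h'_eh_e^\top\big).
$$
All the vectors $h_e,h'_e$ are orthonormal. Hence $\Pi$ is a projection, $\|J\|_2\le1$, and $2\Pi\preceq I+J$.

For each edge $e$, add $k^6$ new *auxiliary* coordinates, and let $z_e$ be their normalized indicator vector. Extend $\Pi$ and $J$ by zeros. Let $G$ act on each plane $\operatorname{span}(a_e,z_e)$, in this basis, as
$$
B:=\begin{pmatrix}1/\chi&\sqrt{1-\chi^{-2}}\\ \sqrt{1-\chi^{-2}}&\chi-1/\chi\end{pmatrix}, \tag{5}
$$
and as the identity on the orthogonal complement of these planes. The eigenvalues of $B$ are $0$ and $\chi$, and $(B^2)_{11}=1$. Our instance is $X:=G^{1/2}$.

**Lemma 3.1.** *Let $G^0:=I-(1-1/\chi)\Pi$. Every set $S$ with $|S|\le Ck$ satisfies*
$$
\|G_{SS}-G^0_{SS}\|_2=O(k^{-2}),\qquad f(S)=\operatorname{tr}\big((G^0_{SS})^{-1}\big)+O(1/k),
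$$
*with constants depending only on $\chi$ and $C$. In particular, $X$ is $(c,Ck)$-conditioned.*

*Proof.* Both $G-G^0$ and $G^2-I$ vanish on the main block. Each auxiliary coordinate belongs to a single $z_e$, whose entries are $k^{-3}$. All other entries of these two matrices are therefore $O(k^{-3})$, and their principal submatrices on $S$ have norm $O(k^{-2})$.

Since $\chi^{-1}I\preceq G^0\preceq I$, the formula for $f(S)$ follows from (2). Finally, $\|X\|_2^2=\chi$ and $G_{SS}\succeq(\chi^{-1}-o(1))I$, while $\chi<c$. ∎

The estimates have slack, so they remain valid when $X$ is rounded to polynomially many bits. They also show that the restricted condition number is at most $\chi+o(1)\le c$.

### 3.2 Completeness and soundness

**Lemma 3.2 (Completeness).** *In the Yes case, $F_k\ge(1-2\zeta)\frac{\chi+1}{2}k-o(1)$.*

*Proof.* Let $T$ be the promised set, and take $S=T\times[D]$. The number of edges inside $T$ is at least
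$$
DA(T,T)/2-m^2\ge(1-2\zeta)k/2 .
$$
For each such edge, $a_e$ is an eigenvector of $G^0_{SS}$ with eigenvalue $1/\chi$. All other eigenvalues are at most $1$. Thus $\operatorname{tr}((G^0_{SS})^{-1})\ge k+(\chi-1)(1-2\zeta)k/2$, and Lemma 3.1 applies. ∎

**Lemma 3.3 (Soundness).** *In the No case, every $S$ with $|S|\le\rho k$ satisfies*
$$
f(S)\le\Big(\frac{2\chi}{\chi+1}\rho+22\chi^2\rho^{3/2}\sqrt\zeta\Big)k+o(1).
$$

*Proof.* We first bound the entries of $J$. For $u\ne v$, the entry at $((u,i),(v,i'))$ has the form
$$
\frac1D\sum_{j\le DA_{uv}}\omega_j\operatorname{cas}(\alpha_j)\operatorname{cas}(\beta_j),
$$
where $\alpha_j$ and $\beta_j$ are affine in $j$. Since $\operatorname{cas}\alpha\operatorname{cas}\beta=\cos(\alpha-\beta)+\sin(\alpha+\beta)$, Theorem 2.2 bounds its absolute value by $10\sqrt{A_{uv}/D}$. For $u=v$ there are two such sums, each with at most $DA_{vv}/2$ terms. In both cases the squared entry is at most $200A_{uv}/D$.

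Let $y_v\in[0,1]$ be the fraction of the block of $v$ that lies in $S$. Then
$$
\|J_{SS}\|_F^2\le200D\,y^\top Ay,\qquad \sum_vy_v\le\rho m .
$$
The vector $y/\rho$ is dominated by a convex combination of indicators of $m$-element sets. So $y^\top Ay\le\rho^2\max A(T,T')$, where $T,T'$ range over such sets.

Split each of $T,T'$ into three parts of size at most $m/2$. Any two parts lie in a common $m$-element set, so $A(T,T')\le9\zeta m$. Hence $\|J_{SS}\|_F^2\le1800\rho^2\zeta k$. By Cauchy–Schwarz, the eigenvalues $\lambda_j\in[-1,1]$ of $J_{SS}$ satisfy
$$
\sum_j|\lambda_j|\le43\rho^{3/2}\sqrt\zeta\,k .
$$

Finally, $2\Pi\preceq I+J$ gives $G^0\succeq\frac{\chi+1}{2\chi}I-\frac{\chi-1}{2\chi}J$. On $[-1,1]$, the function $\lambda\mapsto\big(\frac{\chi+1}{2\chi}-\frac{\chi-1}{2\chi}\lambda\big)^{-1}$ is positive and $\chi^2/2$-Lipschitz. Therefore
$$
\operatorname{tr}\big((G^0_{SS})^{-1}\big)\le\frac{2\chi}{\chi+1}|S|+\frac{\chi^2}{2}\sum_j|\lambda_j|,
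$$
and Lemma 3.1 completes the proof. ∎

*Proof of Theorem 1.1.* By (4), we can choose $\zeta$ so small that the bound of Lemma 3.3 is below $\gamma$ times the bound of Lemma 3.2, by a margin of $\Omega(k)$. Evaluating $f$ on a solution of (1) then distinguishes the two cases. The margin shows that this remains true if a constant additive error is allowed. ∎

**Remark 3.4.** Replace the lower right entry of (5) by $2\chi-1/\chi$. Then $B$ has determinant $1$ and trace $2\chi$, and still $(B^2)_{11}=1$. The estimates on $f$ are unchanged. Now $X$ is invertible, and $\operatorname{cond}(X)<c$ whenever $\chi<(c+c^{-1})/2$. Under SSEH, (1) is therefore hard for $1\le\rho\le\gamma c/8$ on matrices of ordinary condition number at most $c$.

## 4 A Matching Algorithm

This section proves Theorem 1.2. The output of the algorithm is invariant under scaling of $X$, so we assume $\|X\|_2=c$. Then $G_{SS}\succeq I$ whenever $|S|\le c^2k$.

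### 4.1 The main inequality

**Lemma 4.1.** *If $w\ge0$ has at most $c^2k-k$ nonzero entries, then*
$$
F_k-\Xi(w)\le\Lambda k\,\tau(w).
$$

The left side subtracts $\Xi(w)$, which is smaller than the value $\Psi(w)$. The difference is what will pay for shrinking the weights.

*Proof.* Let $S$ be an optimal set of size $k$. Write $P=P_S$, $\tau=\tau(w)$ and $\Gamma:=F_k-\Xi(w)$.

Let $V$ be the matrix supported on the rows $S$ with $XV=PX$. Since $(I-M)X=XWR$, the matrix $\Delta:=V-WR$ satisfies
$$
X\Delta=PX-(I-M)X,\qquad PX\Delta=PMX .
$$
Expanding $\Xi(w)=\|PX-X\Delta\|_F^2$ gives
$$
\Gamma=2\langle X,PMX\rangle-\|X\Delta\|_F^2=2\langle V,R\rangle-\|X\Delta\|_F^2. \tag{6}
$$

**Splitting the spectrum.** Let $H:=R_{SS}$ have eigenvalues $h_j$ and orthonormal eigenvectors $\xi_j$, for $j\in[k]$. Put $r_j:=\|R\xi_j\|_2$. Then $h_j\le r_j$, and
$$
\sum_jr_j^2=\sum_{i\in S}(R^2)_{ii}\le\tau\sum_jh_j .
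$$
Hence $(\sum_jr_j)^2\le k\sum_jr_j^2\le k\tau\sum_jr_j$, that is,
$$
\sum_jr_j\le k\tau. \tag{7}
$$
Call $j$ *low* if $h_j\le c^{2/3}$, and *high* otherwise. Let $\ell$ be the number of low indices. We have
$$
\sum_{j\text{ low}}r_j^2\le\tau\sum_{j\text{ low}}h_j+\sum_{j\text{ high}}(\tau r_j-r_j^2)\le c^{2/3}k\tau+(k-\ell)\frac{\tau^2}{4}. \tag{8}
$$
Removing the weights outside $S$ can only increase $M$, so
$$
H\preceq X_S^\top(I+X_SW_{SS}X_S^\top)^{-1}X_S=(G_{SS}^{-1}+W_{SS})^{-1}.
$$
It follows that
$$
W_{SS}^{1/2}HW_{SS}^{1/2}\preceq I,\qquad \xi_j^\top(G_{SS}^{-1}+W_{SS})\xi_j\le c^{-2/3}\quad\text{for high }j. \tag{9}
$$

**First bound.** We can write
$$
PMX=\sum_j(X_SG_{SS}^{-1}\xi_j)(R\xi_j)^\top .
$$
The low terms form a matrix of rank at most $\ell$. For high $j$, (9) gives $\|X_SG_{SS}^{-1}\xi_j\|_2\le c^{-1/3}$, so by (7) the high terms have total nuclear norm at most $c^{-1/3}k\tau$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $PMX$ therefore satisfy $\sum_{j>\ell}\sigma_j\le c^{-1/3}k\tau$.

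Use $\langle X,PMX\rangle\le c\sum_j\sigma_j$ and $\|X\Delta\|_F\ge\|PMX\|_F$ in (6). This gives
$$
\Gamma\le\sum_j(2c\sigma_j-\sigma_j^2)\le\ell c^2+2c^{2/3}k\tau. \tag{10}
$$

**Second bound.** The matrix $\Delta$ has at most $c^2k$ nonzero rows, so
$$
\|X\Delta\|_F^2\ge\|\Delta\|_F^2\ge\sum_j\|\Delta^\top\xi_j\|_2^2 .
$$
Since $V=\Delta+WR$ is supported on the rows $S$,
$$
\langle V,R\rangle=\sum_j\langle\Delta^\top\xi_j,R\xi_j\rangle+\sum_{i\in S}w_i(R^2)_{ii}.
$$
The last sum is at most $\tau\operatorname{tr}(W_{SS}H)\le k\tau$, by (9). Thus (6) yields
$$
\Gamma\le2k\tau+\sum_j\Big(2r_j\|\Delta^\top\xi_j\|_2-\|\Delta^\top\xi_j\|_2^2\Big).
$$
Each low term is at most $r_j^2$. For high $j$, (9) and $R^2\preceq c^2R$ give
$$
\|V^\top\xi_j\|_2=\|X^\top X_SG_{SS}^{-1}\xi_j\|_2\le c^{2/3},
$$
$$
\|RW\xi_j\|_2^2\le c^2\,\xi_j^\top W_{SS}HW_{SS}\xi_j\le c^2\,\xi_j^\top W_{SS}\xi_j\le c^{4/3}.
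$$
So $\|\Delta^\top\xi_j\|_2\le2c^{2/3}$, and each high term is at most $4c^{2/3}r_j$. By (7) and (8),
$$
\Gamma\le(k-\ell)\frac{\tau^2}{4}+(5c^{2/3}+2)k\tau. \tag{11}
$$

**Combining the bounds.** The smaller of the leading terms in (10) and (11) is at most their geometric mean, which is
$$
\frac{c\tau}{2}\sqrt{\ell(k-\ell)}\le\frac{ck\tau}{4}.
$$
Hence $\Gamma\le(c/4+5c^{2/3}+2)k\tau$. ∎

### 4.2 Selection of weights

Recall that $\gamma\ge\varepsilon$. For large $c$ we have $\eta\le4/c\le\varepsilon^2$ and $N=O(c^{5/3}k\log c)\le c^2k-k$. Each iteration adds at most one nonzero weight, so Lemma 4.1 applies to every $w_r$.

**Lemma 4.2.** *The vector $w$ chosen in Step 3 satisfies*
$$
\Psi(w)\ge\gamma F_k-2\varepsilon^2c^2k,\qquad s(w)\le(1+\varepsilon)^3\gamma\Lambda k .
$$

*Proof.* Let $\mathcal D(w):=\ln\det(I+XWX^\top)\ge0$. Multiplying $w$ by $1+\eta$ preserves the eigenvectors of $I-M$. It changes each eigenvalue $p\in[0,1)$ to
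$$
\frac{(1+\eta)p}{1+\eta p}\le p+\eta(p-p^2),
$$
and that eigenvalue's contribution to $\mathcal D$ grows by $\ln(1+\eta p)\ge p\ln(1+\eta)$. Since $u_{r-1}=(1+\eta)w_r$,
$$
\Psi(w_r)\le\Psi(u_{r-1})\le(1+\eta)\Psi(w_r)-\eta\,\Xi(w_r), \tag{12}
$$
$$
\mathcal D(u_{r-1})\ge\mathcal D(w_r)+s(w_r)\ln(1+\eta). \tag{13}
$$
The Sherman–Morrison formula and the matrix determinant lemma describe the greedy increment:
$$
\Psi(u_r)=\Psi(w_r)+\frac{\varepsilon}{1+\varepsilon}\tau(w_r),\qquad \mathcal D(u_r)=\mathcal D(w_r)+\ln(1+\varepsilon). \tag{14}
$$

By the choice of $\eta$ and Lemma 4.1,
$$
\frac{\varepsilon}{1+\varepsilon}\tau(w_r)=\eta\gamma\Lambda k\,\tau(w_r)\ge\eta\big(\gamma F_k-\Xi(w_r)\big).
$$
Combining this with (12) and (14), the terms in $\Xi$ cancel:
$$
\Psi(u_r)\ge\Psi(u_{r-1})-\eta\Psi(w_r)+\eta\gamma F_k\ge(1-\eta)\Psi(u_{r-1})+\eta\gamma F_k .
$$
By induction, $\Psi(u_r)\ge(1-e^{-\eta r})\gamma F_k$. For $r>N_0$, (12) now gives
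$$
\Psi(w_r)\ge\frac{1-\varepsilon^2}{1+\eta}\gamma F_k\ge\gamma F_k-2\varepsilon^2c^2k .
$$

For the effective dimension, summing (13) and (14) gives
$$
0\le\mathcal D(u_N)\le N\varepsilon-\ln(1+\eta)\sum_{r=1}^Ns(w_r).
$$
Therefore
$$
\min_{N_0<r\le N}s(w_r)\le\frac{N}{N-N_0}\cdot\frac{(1+\eta)\varepsilon}{\eta}\le(1+\varepsilon)^3\gamma\Lambda k .\qquad∎
$$

### 4.3 Selection of columns

**Lemma 4.3 (Rounding).** *Given $w\ge0$, one can compute in deterministic polynomial time a set $T$ with*
$$
|T|\le k':=\big\lceil(1+\varepsilon)(s(w)+\varepsilon^{-2})\big\rceil,\qquad f(T)\ge\Psi(w)-6\varepsilon^2c^2 .
$$

*Proof.* The identity $\det(I+XWX^\top)=\sum_T\det(G_{TT})\prod_{i\in T}w_i$ defines a distribution on sets $T$, with probabilities proportional to the summands.

Append an arbitrary column $y$ of weight $1$. The left side is multiplied by $1+y^\top My$, and the right side by $1+\mathbb E\|(I-P_T)y\|_2^2$. This gives the known formula $\mathbb E[P_T]=I-M$ (see [DKM20]), so $\mathbb Ef(T)=\Psi(w)$. Replacing $w$ by $(1+\varepsilon)w$ in the identity gives
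$$
\mathbb E(1+\varepsilon)^{|T|}=\det\big(I+\varepsilon(I-M)\big)\le e^{\varepsilon s(w)}.
$$

Let $Q(T):=f(T)-c^2\varepsilon^{-1}(1+\varepsilon)^{|T|-k'}$. Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$,
$$
\mathbb EQ(T)\ge\Psi(w)-c^2\varepsilon^{-1}e^{-1/\varepsilon}\ge\Psi(w)-6\varepsilon^2c^2 .
$$
Conditioning on $i\notin T$ deletes column $i$. Conditioning on $i\in T$ projects the remaining columns orthogonally to $x_i$. In both cases the rest of $T$ has a distribution of the same form, so the formulas above compute all conditional expectations of $Q$. Fixing one index at a time, we find $T$ with $Q(T)\ge\mathbb EQ$.

If $|T|>k'$, discard any $|T|-k'$ columns. This loses at most $c^2(|T|-k')$, which by Bernoulli's inequality is at most the penalty in $Q(T)$. ∎

*Proof of Theorem 1.2.* By Lemmas 4.2 and 4.3, Step 3 produces a set with
$$
|T|\le\gamma ck/4+O(c^{2/3}k),\qquad \gamma F_k-f(T)\le8\varepsilon^2c^2k .
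$$
By Lemma A.1, Group OMP closes this gap within $\lceil2\sqrt8\,\varepsilon ck\rceil\le\lceil6c^{2/3}k\rceil$ iterations. Raising $\gamma$ to $\varepsilon$ costs only $O(c^{2/3}k)$ further columns.

The number of arithmetic operations is polynomial. To keep bit lengths polynomial, use rational parameters and round each increment in Step 2 up to $O(\log c)$ significant bits, by a factor of at most $1+\varepsilon$. This only increases the gain in (14), and costs one more factor of $1+\varepsilon$ in the bound on $s(w)$. ∎

*Proof of Corollary 1.3.* Theorem 1.1 gives the upper bound on $\gamma$, and Theorem 1.2 attains it when $\rho\ge c^{5/6}$.

For smaller $\rho$, apply Lemma 4.1 to $w=\lambda\mathbf 1_T$ and let $\lambda\to\infty$. Then $M\to I-P_T$ and $\Xi(w)\to f(T)$. For $i\notin T$, the score $(R^2)_{ii}/R_{ii}$ tends to $f(T\cup\{i\})-f(T)$, by (3). For $i\in T$ it tends to $0$, because $\|Mx_i\|_2=O(1/\lambda)$ and $R_{ii}=\Theta(1/\lambda)$.

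Hence some column has marginal gain at least $(F_k-f(T))/(\Lambda k)$. Greedy selection of $k'$ columns therefore achieves $\gamma\ge1-e^{-k'/(\Lambda k)}$. With $k'=\lfloor\rho k\rfloor$ and $k\ge c$, this is $(1-o(1))4\rho/c$. When $k<c$, exhaustive search is polynomial for fixed $c$. ∎

## Appendix A: The Iteration Count of Group OMP

**Lemma A.1.** *Suppose $G_{SS}\succeq I$ whenever $|S|\le t$. Let $f(T)<F\le F_k$ and $p:=\lceil2\sqrt{k(F-f(T))}\rceil$. If $|T|+p+k\le t$, then Group OMP started at $T$ reaches value at least $F$ within $p$ iterations.*

*Proof.* Consider a current set $T$ with gap $g:=F-f(T)>0$. Let $i$ be the selected index, and let $\lambda$ be the norm of row $i$ of $E=X^\top(I-P_T)X$. Since $E_{ii}\le\lambda$, (3) shows that the iteration gains $\lambda^2/E_{ii}\ge\lambda$.

Let $S$ be the part of an optimal set outside $T$. The matrix $E_{SS}$ is a Schur complement of $G_{T\cup S,T\cup S}\succeq I$, so $E_{SS}\succeq I$. By (3),
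$$
g\le f(T\cup S)-f(T)\le k\lambda^2 .
$$
The next gap is therefore at most $g-\sqrt{g/k}$. If it is still positive, its square root is at most $\sqrt g-1/(2\sqrt k)$. This cannot happen $p$ times in a row. ∎

*Proof of Theorem 1.5.* For the upper bound, scale so that $\|X\|_2=c$. Apply Lemma A.1 with $T=\varnothing$ and $F=F_k\le c^2k$.

For the lower bound, choose $\rho<\chi<c$ and $1<\beta<\chi/\rho$. Take $k$ coordinate vectors $a_1,\dots,a_k$. For each $a_j$, take the normalized indicator $z_j$ of $K$ further coordinates. Let $G$ act as (5) on each $\operatorname{span}(a_j,z_j)$, and as the identity on the complement. Append $\lceil\rho k\rceil$ *decoy* coordinates on which $G=\beta I$.

As in Lemma 3.1, $X=G^{1/2}$ is $(c,t)$-conditioned for large $K$. The decoy rows of $G$ have norm $\beta$, and all other row norms tend to $1$ as $K\to\infty$. Selecting a decoy changes no other row. So the first $\lfloor\rho k\rfloor$ iterations select decoys and gain at most $\beta\rho k<\chi k$. By (2), the $k$ coordinates $a_j$ have value $\chi k$.

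These strict inequalities persist after adding a small multiple of $I$ to $G$, which gives full column rank. ∎

## Appendix B: NP-Hardness for the Ordinary Condition Number

We prove Theorem 1.4 by way of a problem on edge-colored hypergraphs.

### B.1 Tools

A *unique game* is a bipartite multigraph on $U\cup V$ with a permutation $\pi_e$ of $[L]$ on each edge. A labeling $\sigma$ satisfies $e=uv$ if $\sigma(u)=\pi_e(\sigma(v))$. The value of the game is the largest fraction of edges that one labeling satisfies.

**Theorem B.1 (Consequence of the 2-to-2 Games Theorem [DKK+18, KMS23]).** *For every $\zeta>0$ there is an $L$ such that it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\zeta$.*

We may assume that the left degrees equal $D$ and the right degrees equal $D^2$, for a constant $D=D(\zeta)$. This follows from the degree reduction of [MR10], which we recall.

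Replace a right vertex of degree $p$ by $p$ copies. Connect its $p$ edges to the copies along a $D$-regular bipartite expander with normalized second singular value at most $\zeta$, keeping the permutations. The value does not decrease. Suppose that a fraction $\alpha_j$ of the edges ask for label $j$, and a fraction $\beta_j$ of the copies receive it. By the expander mixing lemma, the satisfied fraction is at most
$$
\sum_j\big(\alpha_j\beta_j+\zeta\sqrt{\alpha_j\beta_j}\big)\le\max_j\alpha_j+\zeta .
$$
So the value increases by at most $\zeta$. Now repeat on the left, and rescale $\zeta$.

Let $\mathsf T$ be the noise operator on $\mathbb Z_q^L$ that keeps each coordinate with probability $1/4$ and otherwise resamples it uniformly. Write $\operatorname{Inf}_i^{\le r}(g)$ for the Fourier weight of $g$ on characters of degree at most $r$ that involve coordinate $i$. This is convex in $g$, and $\sum_i\operatorname{Inf}_i^{\le r}(g)\le r$ for $[0,1]$-valued $g$.

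The next statement is Theorem 3.1 of [DMR09], with the Gaussian correlation bounded by hypercontractivity.

**Theorem B.2.** *For every $q$ and $\xi>0$, there are $r$ and $\iota>0$ with the following property. If $g,h:\mathbb Z_q^L\to[0,1]$ and $\operatorname{Inf}_i^{\le r}(g)<\iota$ for all $i$, then*
$$
\mathbb E[h\cdot\mathsf Tg]\le(\mathbb Eg\cdot\mathbb Eh)^{4/5}+\xi .
$$

Apply this first with $h=\mathsf Tg$ and then with $h=(\mathsf Tg)^2$. For a sufficiently small $\xi=\xi(q)$, every such $g$ satisfies
$$
\mathbb E(\mathsf Tg)^3\le(\mathbb Eg)^{52/25}+2\xi^{4/5}\le(\mathbb Eg)^2+\frac1{2q^2}. \tag{15}
$$

### B.2 Colored hypergraphs

Consider a regular $3$-uniform multi-hypergraph whose hyperedges are partitioned into $m$ *colors*, each containing $q$ hyperedges. A vertex set *spans* a color if it contains a hyperedge of that color. Let $a:=12^{-3}$.

**Lemma B.3.** *For every $q\ge2$ there is a degree $d_0\ge q$ such that the following two cases are NP-hard to distinguish on such hypergraphs of degree $d_0$.*

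- ***Yes:*** *some vertex set of density $1/q$ spans at least $am$ colors.*
- ***No:*** *for every $\delta$, each vertex set of density $\delta$ spans at most $(\sqrt q\,\delta+1/q)m$ colors.*

*Proof.* Take $r,\iota$ as in (15), and a biregular unique game with $\zeta<\iota^2/(8qr)$. The vertex set is $[3]\times V\times\mathbb Z_q^L$.

Let $\Omega$ be the multiset consisting of $q$ zeros and three copies of $\mathbb Z_q$. Adding a random element of $\Omega^L$ implements $\mathsf T$. For each choice of $u\in U$, edges $e_j=uv_j$ and vectors $y_j\in\Omega^L$ for $j\in[3]$, and $x\in\mathbb Z_q^L$, create the hyperedge
$$
\big\{(j,\;v_j,\;(x+y_j)\circ\pi_{e_j}):j\in[3]\big\}.
$$
A color is an orbit of these choices under the $q$ shifts $x\mapsto x+z\mathbf 1$, $z\in\mathbb Z_q$. Every vertex has degree $d_0=D^4(4q)^{3L}$.

*Completeness.* Let $\sigma$ satisfy a third of the edges, and take the vertices $(j,v,y)$ with $y_{\sigma(v)}=0$. This set has density $1/q$. It spans a color whenever all three $e_j$ are satisfied and all three $y_j$ vanish at $\sigma(u)$: choose the shift with $x_{\sigma(u)}=0$. By Jensen's inequality, this covers at least a $3^{-3}4^{-3}=a$ fraction of the colors.

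*Soundness.* Let $A$ be a vertex set of density $\delta$. Define
$$
\varphi_v(y):=\tfrac13\big|\{j:(j,v,y)\in A\}\big|,\qquad g_u(x):=\mathbb E_{e=uv}\,\varphi_v(x\circ\pi_e).
$$
The means $\delta_u:=\mathbb Eg_u$ average to $\delta$. By the AM–GM inequality, at most an $\mathbb E(\mathsf Tg_u)^3$ fraction of the hyperedges at $u$ lie in $A$. If all the influences $\operatorname{Inf}_i^{\le r}(g_u)$ are below $\iota$, then by (15) the fraction of colors at $u$ spanned by $A$ is at most
$$
\min\{1,q\delta_u^2\}+\frac1{2q}\le\sqrt q\,\delta_u+\frac1{2q}.
$$

It remains to show that at most a $1/(2q)$ fraction of the vertices $u$ have some $i$ with $\operatorname{Inf}_i^{\le r}(g_u)\ge\iota$. Label each such $u$ by this $i$. By convexity, at least an $\iota/2$ fraction of its edges $e=uv$ have $\operatorname{Inf}^{\le r}_{\pi_e^{-1}(i)}(\varphi_v)\ge\iota/2$.

Each $\varphi_v$ has at most $2r/\iota$ coordinates of influence at least $\iota/2$. Label $v$ by a random one of them, if there is any. If the fraction of such $u$ exceeded $1/(2q)$, this labeling would have expected value at least $\iota^2/(8qr)>\zeta$, a contradiction. ∎

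### B.3 From hypergraphs to matrices

*Proof of Theorem 1.4.* By taking $a_0$ small, we may assume that $c$ is large. Put $b:=\lfloor\sqrt{c/2}\rfloor$, and apply Lemma B.3 with $q:=b^4$. The hypergraph has $qm$ hyperedges and $3qm/d_0$ vertices.

There are absolute constants $\theta,C_1>0$ such that, for every large $d_0$, some rational matrix $\Phi$ with $d_0$ columns and at most $ad_0/6$ rows satisfies
$$
\|\Phi\|_2^2\le C_1,\qquad \|\Phi y\|_2\ge\|y\|_2\quad\text{for all $\theta d_0$-sparse }y .
$$
A rounded and rescaled Gaussian matrix works, by the restricted isometry property [BDDW08] and the standard bound on its spectral norm. Since $d_0$ is a constant, $\Phi$ is a fixed part of the reduction.

The columns of our matrix are indexed by the hyperedges. Let $Z$ have one block of rows per vertex, which applies $\Phi$ to the $d_0$ hyperedges at that vertex. Let $Y$ have one row per color, equal to the indicator of that color. Set
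$$
X:=\begin{pmatrix}bZ\\ I\\ Y\end{pmatrix}.
$$
We have $\|Z\|_2^2\le3C_1$ and $YY^\top=qI$. Hence $I\preceq G\preceq(3C_1b^2+1+b^4)I$, and $\operatorname{cond}(X)\le2b^2\le c$. Let $k:=\lceil am\rceil$.

**Completeness.** Let $S$ consist of $k$ hyperedges of distinct colors inside the promised vertex set. That set has $3m/d_0$ vertices, so $Z_S$ has rank at most $am/2\le k/2$.

Let $\{y_j\}$ be an orthonormal basis of $\ker Z_S$, which has dimension at least $k/2$. The matrix $Y_S$ has orthonormal columns, so the vectors $Xy_j/\sqrt2$ are orthonormal and lie in the span of $X_S$. Therefore
$$
F_k\ge\frac12\sum_j\|Gy_j\|_2^2=\frac12\sum_j\|y_j+Y^\top Yy_j\|_2^2\ge\frac{qk}{4}=\frac{b^4k}{4}.
$$

**Soundness.** Let $|S|\le\rho k$. Let $A$ be the set of vertices that lie in more than $\theta d_0$ hyperedges of $S$. Its density is at most $|S|/(\theta qm)$, so it spans at most $|S|/(\theta b^2)+m/q$ colors.

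Let $S'\subseteq S$ consist of the hyperedges whose colors are not spanned by $A$. Each of them has a vertex outside $A$. At such a vertex, $\Phi$ is applied to a $\theta d_0$-sparse vector. So every $y$ supported on $S$ satisfies $\|Zy\|_2^2\ge\sum_{e\in S'}y_e^2$, and
$$
G_{SS}\succeq I+b^2\operatorname{diag}(\mathbf 1_{S'}).
$$
For a color $j$, let $y_j\in\mathbb R^S$ be its indicator. The diagonal entry of $P_S$ at the row of color $j$ is $y_j^\top G_{SS}^{-1}y_j$. This is always at most $1$, and it is at most $\|y_j\|_2^2/b^2$ if $j$ is not spanned.

Write $X=X'+X''$, where $X''$ keeps only the rows of $Y$. Then
$$
\|P_SX''\|_F^2=q\sum_jy_j^\top G_{SS}^{-1}y_j\le(1+1/\theta)b^2|S|+m,
$$
$$
\|P_SX'\|_F^2\le|S|\,\|X'\|_2^2\le(3C_1b^2+1)|S| .
$$
Since $m\le k/a$, the triangle inequality gives $f(S)\le C_2b^2\rho k$ for an absolute constant $C_2$.

A solution of (1) thus distinguishes the two cases whenever $\rho<\gamma b^2/(4C_2)$. As $b^2\ge c/4$, this holds for all $\rho\le a_0\gamma c$ once $a_0$ is small enough. ∎
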